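# A Short Analysis of the On-line Star Clustering Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Aslam, Pelekhov and Rus on the expected update time of the on-line star algorithm in the random graph $G_{n,p}$, together with their theorems on correctness and cover size. Apart from $O(n\log n)$ overhead, an update spends its time on edges meeting two independent sets, the old centers and the new centers. Two elementary inequalities bound the expected number of such edges. With cross-linked lists, the expected time of a vertex insertion or deletion is $O(n\log n)$ for every $p$. This implies the original bound, which is stated for $p$ bounded away from 1 and has order $n\log^2 n$ there.

## 1 Introduction

A clustering of a changing document collection should be cheap to repair when a document arrives or leaves. The star algorithm of Aslam, Pelekhov and Rus [1, 2] was designed for this task. It joins similar documents by edges and covers the resulting graph by stars, preferring centers of high degree. The main theorem of [2] (Theorem 4.3 there) says that, for $p$ bounded away from 1, the on-line version inserts or deletes a vertex of $G_{n,p}$ in expected time

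$$O\!\left(np^2\log^2 n\Big/\log^2\tfrac1{1-p}\right). \tag{1}$$

It is accompanied by a correctness theorem and a bound on the expected number of stars (Theorems 4.1 and 4.2 there).

The analysis in [2] first counts the stars of an auxiliary algorithm that chooses centers at random, and takes for granted that the degree rule does no worse. It then prices the pseudocode line by line, multiplying the expected number of stars, star size and list length. This step rests on the stated assumption that all random quantities have the order of their means. We know of no later proof.

Our proof uses only one property of the centers in its probabilistic part: they form an independent set. Let $\alpha^*(H)$ be the largest degree sum of an independent set in an $n$-vertex graph $H$. There are two steps.

1. With cross-linked lists, every update between induced subgraphs of $H$ takes time $O(n\log n+\alpha^*(H))$.
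2. For every $p$, we have $\mathrm E[\alpha^*(G_{n,p})]=O(n\log n)$.

The first step involves no probability and the second involves no algorithm. Neither needs an auxiliary process, a concentration inequality or an assumption about typical values. Together they give (1) with a logarithmic factor to spare. The bound of [2] on the number of stars is obtained along the way, with the same constants.

Several ingredients come from earlier work. The monotonicity of the queue and the idea of the correctness invariant are from [2]. The local description of a greedy independent set, and the practice of charging each change of status to a degree, are standard for dynamic maximal independent sets [3, 5]. Gavinsky and Ito [7] studied $\alpha^*$ in quantum query complexity. They proved that $\alpha^*(G_{n,p})=O(n\log n)$ with high probability, using a Chernoff bound and a union bound split by set size. The estimate in the second step is therefore known, and we give a shorter derivation of the expectation form. It combines Erdős's first moment count [6], the usual use of Jensen's inequality for expected maxima [4], and a standard quadratic bound.

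## 2 Star Covers of Static Graphs

In this section we recall the definitions of [2]. Graphs are simple, logarithms are natural, and $G_{n,p}$ has $n$ vertices with each edge present independently with probability $p$.

### 2.1 Correct covers and the off-line algorithm

The *off-line star algorithm* scans the vertices by nonincreasing degree, breaking ties arbitrarily. A vertex becomes a *center* if it has no neighbor already chosen as a center. Otherwise it is a *satellite*. A center and its neighbors form a *star*.

Say that a center $c$ *guards* a neighbor $v$ if $\deg c\ge\deg v$. A set of centers is a *correct star cover* if it is independent and every satellite is guarded.

**Fact 2.1** *Every correct star cover $C$ is a possible output of the off-line algorithm.*

**Proof:** Break ties in favor of $C$, and suppose that the choices so far agree with $C$. If the next vertex is in $C$, it is chosen, since $C$ is independent. Otherwise its guard has already been chosen, and it is rejected. □

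### 2.2 Similarity within a star

Stars are used as clusters because of a formula for the similarity of two satellites [2, Theorem 2.2]. It is not needed below, but we recall its textbook proof as the spherical law of cosines. Let unit vectors $s_1,s_2$ make angles $a_1,a_2\in(0,\pi)$ with a unit vector $c$. Write $s_i=c\cos a_i+u_i\sin a_i$, with $u_i$ a unit vector orthogonal to $c$. The angle $\theta$ between $u_1$ and $u_2$ is the dihedral angle along $c$, and expanding gives $s_1\cdot s_2=\cos a_1\cos a_2+\cos\theta\sin a_1\sin a_2$.

## 3 Star Covers of Dynamic Graphs

In this section we state the on-line algorithm, analyze one update in an arbitrary graph, and then take expectations.

### 3.1 The on-line algorithm

Figure 1 is the algorithm of [2, Figures 6–8], with its two promotion cases merged. Each vertex $v$ stores its type, its degree, a list $v.adj$ of neighbors and a list $v.centers$ of adjacent centers. The queue $Q$ is a binary heap keyed by degree, and a flag prevents duplicate entries. To *promote* or *demote* $v$ is to make it a center or a satellite, and to traverse $v.adj$ to correct its neighbors' center lists.

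```
INSERT(x)
   add x, as a satellite, together with its edges
   enqueue x and every satellite adjacent to x
   UPDATE

DELETE(x)
   remove x and its edges
   if x was a center, enqueue its former neighbors
   else enqueue the neighbors of each center formerly adjacent to x
   UPDATE

UPDATE
1  while Q is not empty
2     v ← EXTRACTMAX(Q)
3     if no member of v.centers guards v
4        promote v
5        forall c in v.centers
6           demote c
7           enqueue every neighbor u of c with deg u ≤ deg c
```

Figure 1: The on-line star algorithm.

The lists are *cross-linked*: they are doubly linked, and each edge has a record pointing to the at most four cells that represent it. Every list change occurs while the corresponding edge is being visited, so it takes constant time. This choice only serves to save a logarithm. Appendix A shows that (1) also holds if center lists are searched linearly, as in the proof in [2].

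### 3.2 Correctness and cost of an update

**Fact 3.1** *Once a call of* UPDATE *extracts $v$, it never again enqueues or demotes $v$.*

**Proof:** By lines 3 and 7, any vertex enqueued or demoted in an iteration has smaller degree than the vertex just extracted. The extracted degrees therefore never increase. Hence everything enqueued or demoted after the extraction of $v$ has degree less than $\deg v$. □

**Theorem 3.2** *Started from a correct star cover,* INSERT *and* DELETE *terminate with a correct star cover, and hence with a possible output of the off-line algorithm.*

**Proof:** Termination follows from Fact 3.1. It suffices to maintain this invariant: *the centers are independent, $Q$ contains only satellites, and $Q$ contains every unguarded satellite.*

An insertion raises only the degrees of the neighbors of $x$. So only $x$ and its adjacent satellites can be unguarded, and these are enqueued. In a deletion, a satellite can lose a guard $c$ only if $c=x$, or if $c$ was adjacent to $x$, in which case $x$ was a satellite. Either way the neighbors of $c$, all satellites, are enqueued.

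In UPDATE, extracting a guarded vertex preserves the invariant. If instead $v$ is promoted, demoting its adjacent centers restores independence, and $v$ guards each of them. Line 7 enqueues exactly the satellites that have lost a guard. □

Write $\alpha(H)$ for the largest size of an independent set in $H$, and recall that

$$\alpha^*(H)=\max\Big\{\sum_{v\in I}\deg_H v \;:\; I\text{ independent in }H\Big\}.$$

An *update within $H$* is an insertion or deletion, started from a correct star cover, such that the graphs before and after it are induced subgraphs of $H$. For example, $H$ may be the larger of the two graphs.

**Theorem 3.3** *Let $H$ have $n\ge2$ vertices. With cross-linked lists, every update within $H$ takes time $O(n\log n+\alpha^*(H))$.*

**Proof:** Let $C$ and $C'$ be the covers before and after the update. By Fact 3.1, each vertex is extracted at most once and promotions are permanent. So each vertex is promoted at most once and demoted at most once, and every vertex that is ever a center lies in $C\cup C'$.

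The heap operations and the handling of the edges of $x$ cost $O(n\log n)$. All other work consists of constant-time visits to edges $\{c,u\}$ with $c\in C\cup C'$. Such an edge is visited through $c.adj$ in DELETE or when $c$ changes type, and through $u.centers$ when $u$ is extracted. That is $O(1)$ visits per edge. Since $C$ and $C'$ are each independent in $H$, there are at most $2\alpha^*(H)$ such edges. □

### 3.3 Expected running time

From now on $H=G_{n,p}$, and we abbreviate $\alpha=\alpha(H)$ and $\alpha^*=\alpha^*(H)$.

**Theorem 3.4** *For $n\ge1$ and $0<p<1$,*

$$\mathrm E[\alpha]\le 1+2\log n\Big/\log\tfrac1{1-p}.$$

*The same bound therefore holds for the expected size of the star cover, however ties are broken.*

**Proof:** Put $g(t)=n^{-t}(1-p)^{-t(t-1)/2}$. This function is convex, being the exponential of a convex quadratic. A union bound gives $\Pr[\alpha=k]\le\binom nk(1-p)^{k(k-1)/2}$. By Jensen's inequality,

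$$g(\mathrm E[\alpha])\le \mathrm E[g(\alpha)]\le g(1)+\sum_{k=2}^n\binom nk n^{-k}\le\frac1n+\Big(1-\frac1n\Big)\sum_{k\ge2}\frac1{k!}\le1 .$$

Taking logarithms and dividing by $\mathrm E[\alpha]$ gives $\frac12(\mathrm E[\alpha]-1)\log\frac1{1-p}\le\log n$. □

We can now prove the main theorem.

**Theorem 3.5** *Let $n\ge2$ and $0\le p\le1$. With cross-linked lists, an update within $G_{n,p}$ takes expected time $O(n\log n)$, with an absolute constant. This holds even if the update, the old cover and the tie-breaking depend on the graph. In particular, (1) holds for $p$ bounded away from 1.*

**Proof:** By Theorem 3.3 it suffices to bound $\mathrm E[\alpha^*]$. For $p\in\{0,1\}$ we have $\alpha^*<n$, so let $0<p<1$. Each degree has mean $\mu=(n-1)p$ and variance at most $\mu$. The inequality $(d-3\mu)^2\ge0$ rearranges to $d\le2\mu+(d-\mu)^2/(4\mu)$. Summing this over the degrees in an independent set gives

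$$\alpha^*\le2\mu\alpha+\sum_{v\in V(H)}\frac{(\deg_H v-\mu)^2}{4\mu}.$$

Take expectations, and use Theorem 3.4 with $\log\frac1{1-p}\ge p$:

$$\mathrm E[\alpha^*]\le2np\Big(1+\frac{2\log n}p\Big)+\frac n4\le4n\log n+\frac{9n}4 .$$

Finally, $p\le\log\frac1{1-p}\le\frac p{1-p}$. So the expression in (1), read as a limit at $p=0$, lies between $(1-p)^2n\log^2n$ and $n\log^2n$. This gives the last claim. □

Adding a new random vertex to $G_{n,p}$ is an update within $G_{n+1,p}$, so it is covered too. Summing over updates gives the following, which contains Corollaries 4.4 and 4.5 of [2].

**Corollary 3.6** *With cross-linked lists and for every $p$, inserting all vertices of $G_{n,p}$ into an empty graph, or deleting all of them, in any order, takes expected time $O(n^2\log n)$.*

## 4 Conclusion

The expected update time of the on-line star algorithm can be bounded without knowing the distribution of its cover. Because promotions are permanent, the work is confined to the queue, the updated vertex and the edges meeting two independent sets. In a random graph, even the largest degree sum of an independent set has expectation $O(n\log n)$. Like the bound of [2], ours does not explain the much smaller update times observed there on sparse random graphs.

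## References

[1] J. Aslam, K. Pelekhov, and D. Rus. A practical clustering algorithm for static and dynamic information organization. In *Proceedings of the 10th Symposium on Discrete Algorithms*, 1999.

[2] J. Aslam, E. Pelekhov, and D. Rus. The star clustering algorithm for static and dynamic information organization. *Journal of Graph Algorithms and Applications*, 8(1):95–129, 2004.

[3] S. Assadi, K. Onak, B. Schieber, and S. Solomon. Fully dynamic maximal independent set with sublinear update time. In *Proceedings of the 50th Symposium on Theory of Computing*, 2018. arXiv:1802.09709.

[4] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[5] K. Censor-Hillel, E. Haramaty, and Z. Karnin. Optimal dynamic distributed MIS. arXiv:1507.04330, 2015.

[6] P. Erdős. Some remarks on the theory of graphs. *Bulletin of the American Mathematical Society*, 53:292–294, 1947.

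[7] D. Gavinsky and T. Ito. A quantum query algorithm for the graph collision problem. arXiv:1204.1527, 2012.

## A Center Lists without Cross Pointers

This appendix is not needed for Theorem 3.5. It shows that (1) does not depend on fast removal from the center lists.

**Theorem A.1** *Let $n\ge2$ and $0\le p\le1$. If removals from center lists use linear search, and the implementation is otherwise unchanged, then an update within $G_{n,p}$ takes expected time $O(n\log^2n)$.*

**Proof:** Let $d_I(v)$ be the number of neighbors of $v$ in a set $I$. The list $v.centers$ has length at most $d_{C\cup C'}(v)$ and undergoes at most that many removals. The extra cost is therefore $O(\max_I\sum_v d_I(v)^2)$, with $I$ ranging over independent sets. This is always $O(n^3)$, so events of probability $O(n^{-3})$ may be ignored. We may assume $p>0$.

Since $\Pr[\alpha\ge k]\le(ne^{-p(k-1)/2})^k$, we may assume $p\alpha\le1+8\log n$. A binomial variable $X$ satisfies $\mathrm E[e^X]\le e^{2\mathrm E[X]}$. So by Markov's inequality we may also assume that the maximum degree $\Delta$ is at most $2np+4\log n$.

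For any fixed vertex set $I$, put $r_I=2p|I|+\log n$ and $Y_I=\sum_{v\notin I}\max(d_I(v)-r_I,0)$. The summands are independent, so

$$\mathrm E[e^{Y_I}]\le(1+e^{2p|I|-r_I})^n\le e.$$

Thus $Y_I>(|I|+3)\log n$ has probability at most $e\,n^{-|I|-3}$. These probabilities sum over all $I$ to at most $e^2n^{-3}$, so we may assume that none of these events occurs.

If $I$ is independent, then $d_I$ vanishes on $I$. Also $r_I=O(\log n)$ and $\Delta(|I|+3)=O(n\log n)$. Hence

$$\sum_v d_I(v)^2\le nr_I^2+2\Delta Y_I=O(n\log^2n). \qquad\square$$
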